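# Outdated evaluations in an explicit iterative algorithm for variational inequalities over common fixed points: strong convergence and a sharp delay threshold for power step sizes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a hybrid steepest-descent algorithm for a Lipschitzian, strongly monotone variational inequality over the common fixed points of finitely many nonexpansive mappings in a Hilbert space. The step sizes $\alpha_k$ vanish and are not summable, and the relaxation parameters stay away from $0$ and $1$. We allow the operators of the inequality to be evaluated at earlier iterates, with unbounded delays or infinite memory, and prove strong convergence under an explicit bound on the memory. For $\alpha_k=a(k+1)^{-p}$ with $0<p<1$ and delays $d_k$, this bound holds if $\limsup_k\alpha_kd_k^2<\Theta^*$, where $\Theta^*$ is computed from the constants of the problem and the relaxation parameters. For these steps and constant relaxation parameters, $\Theta^*$ is optimal in every infinite-dimensional space: any larger bound admits affine data and delays with unbounded iterates. Finally, we show that longer delays are admissible under a linear error bound or with a correction term, and we treat strictly pseudo-contractive mappings.

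**Keywords:** nonexpansive mapping; variational inequality; strong convergence; unbounded delay; momentum

## 1 Introduction

Let $H$ be a real Hilbert space, and let $T_1,\dots,T_N$ be nonexpansive self-mappings of $H$ with $C=\bigcap_{i=1}^N\operatorname{Fix}(T_i)\ne\emptyset$. Suppose that $F$ is $L$-Lipschitzian and $\eta$-strongly monotone, $V$ is $\kappa$-Lipschitzian, and $\mu,\gamma>0$. We are concerned with finding $x^*\in C$ such that

$$\langle(\mu F-\gamma V)x^*,x-x^*\rangle\ge0,\quad\forall x\in C.\tag{1.1}$$

In 2001, Yamada [1] treated the case $V=0$ by the hybrid steepest-descent method, which for one mapping $T$ reads

$$x_{k+1}=(I-\mu\alpha_kF)Tx_k.\tag{1.2}$$

A viscosity term $\alpha_k\gamma Vx_k$ was added by Marino and Xu [2] for linear $F$, and by Tian [3] for nonlinear $F$. For a finite family, Buong and Duong [4] and Zhou and Wang [5] used the product

$$W_k=T_N^k\cdots T_1^k,\qquad T_i^k=(1-\beta_k^i)I+\beta_k^iT_i.\tag{1.3}$$

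In 2014, Zhang and Yang [6] combined these ideas in the scheme

$$x_{k+1}=\alpha_k\gamma Vx_k+(I-\mu\alpha_kF)W_kx_k.\tag{1.4}$$

Their main theorem gives $x_k\to x^*$ when $\alpha_k\to0$, $\sum_k\alpha_k=\infty$, the $\beta_k^i$ stay away from $0$ and $1$, and

$$0<\mu<\frac{2\eta}{L^2},\qquad\gamma\kappa<\mu\Bigl(\eta-\frac{\mu L^2}2\Bigr),\qquad\beta_{k+1}^i-\beta_k^i\to0.\tag{1.5}$$

For schemes of this type, it is known that slow variation of the parameters can be dispensed with, and that suitably regular quasi-nonexpansive mappings may be used. See Cegielski and Zalas [7], Aoyama and Kohsaka [8], and the account in [9].

All these results require $F$ and $V$ to be evaluated anew at every step. This excludes methods in which an expensive value is reused, arrives late, or is averaged with its predecessors. In 2009, Iiduka and Yamada [10] introduced memory into (1.2) through a conjugate gradient direction. They assumed that the coefficient of the old direction tends to zero and that the gradients along the iterates are bounded. Delayed gradients have been studied when the projection onto the feasible set is available [11, 12]. Delays in the nonexpansive mapping itself are considered in [13, 14], where the aim is to find an arbitrary fixed point. We know of no result that determines how old the evaluations in (1.4) may be.

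In this paper we address that question for the scheme

$$y_k=W_kx_k,\qquad x_{k+1}=y_k+\alpha_k\Bigl(\gamma\sum_{j=0}^kw'_{kj}Vx_j-\mu\sum_{j=0}^kw_{kj}Fy_j\Bigr),\tag{1.6}$$

where $(w_{kj})_j$ and $(w'_{kj})_j$ are probability vectors. The choice $w_{kk}=w'_{kk}=1$ gives (1.4). We keep the basic assumptions on $\alpha_k$ and $\beta_k^i$ and replace (1.5) by $\gamma\kappa<\mu\eta$.

Theorem 3.1 shows that the values of $V$ may be arbitrarily old, as long as the weight of each fixed iterate tends to zero. The values of $F$ are subject to one explicit inequality. No boundedness of the iterates is assumed.

For steps $\alpha_k=a(k+1)^{-p}$ with $0<p<1$ and a delay $d_k$ in $F$, the decisive quantity is $\alpha_kd_k^2$. Convergence holds when its upper limit is below an explicit constant $\Theta^*$. Theorem 3.2 shows that this constant cannot be increased, for any constant relaxation parameters, in any infinite-dimensional space. In particular, the condition $\alpha_kd_k\to0$, which suffices for $N=1$ and $T_1=P_C$ (Theorem 4.1), does not suffice in general.

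Our proof charges each outdated value to the intervening increments, as in [13, 14], and handles $V$ by an argument of Halanay's type [15]. The exact constant comes from measuring the angle through which the iterates turn during a delay.

## 2 Preliminaries

We denote strong and weak convergence by $\to$ and $\rightharpoonup$. A mapping $T$ with a fixed point is *quasi-nonexpansive* if $\|Tx-z\|\le\|x-z\|$ for all $x\in H$ and $z\in\operatorname{Fix}(T)$. In that case $\operatorname{Fix}(T)$ is closed and convex. We say that $I-T$ is *demiclosed at zero* if $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$ imply $Tx=x$. Every nonexpansive mapping with a fixed point has both properties [16].

Throughout, $0<\eta\le L$, $\kappa\ge0$, and $\beta_k^i\in[\xi,\zeta]\subset(0,1)$. We put

$$m=\mu\eta,\qquad\Lambda=\mu L,\qquad v=\gamma\kappa,\qquad\phi=\arccos(\eta/L),$$

and assume $v<m$. Then $\mu F-\gamma V$ is Lipschitzian and $(m-v)$-strongly monotone. Hence $P_C(I-t(\mu F-\gamma V))$ is a contraction for small $t>0$, and (1.1) has exactly one solution $x^*$.

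**Definition 2.1** Set

$$B_k=\sum_{i=1}^N\frac{\beta_k^i}{1-\beta_k^i},\qquad B=\limsup_{k\to\infty}B_k,\qquad\chi=\max_{0<s\le\pi-\phi}\frac{2\bigl(v-\Lambda\cos(\phi+s)\bigr)}{s^2}.$$

The *threshold* is $\Theta^*=1/(B\chi)$. The *load* of the weights $w_{kj}$ is

$$\Theta=\limsup_{n\to\infty}\Theta_n,\qquad\Theta_n=\sum_{k\ge n}\alpha_k\sum_{j<n}(k-j)w_{kj}.$$

The quotient defining $\chi$ tends to $-\infty$ as $s\to0$ and is positive at $s=\pi-\phi$. Thus the maximum exists and $0<\Theta^*<\infty$. For a constant step $\alpha$ and a constant delay $d$, the load would be $\alpha d^2$.

The first lemma is the usual estimate for products of averaged mappings; compare [17].

**Lemma 2.1** *Let the $T_i$ be quasi-nonexpansive, $z\in C$, and $D=\|x-z\|^2-\|W_kx-z\|^2$. Put $z_0=x$ and $z_i=T_i^kz_{i-1}$. Then $D\ge0$ and, for $1\le i\le N$,*

$$\|x-z_i\|\le\sqrt{B_kD},\qquad\|z_{i-1}-T_iz_{i-1}\|\le\xi^{-1}\sqrt{B_kD}.$$

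*Proof* Expanding the square of a convex combination gives

$$\|z_i-z\|^2\le\|z_{i-1}-z\|^2-\frac{1-\beta_k^i}{\beta_k^i}\|z_i-z_{i-1}\|^2.$$

Summation and the Cauchy–Schwarz inequality yield $\sum_i\|z_i-z_{i-1}\|\le\sqrt{B_kD}$. Both estimates follow. □

Define the continuous nonincreasing function $\Psi(s)=\cos(\min\{\phi+s,\pi\})$ for $s\ge0$.

**Lemma 2.2** *Let $y,y'$ be nonzero vectors making an angle $\psi\in[0,\pi]$. If $\|f\|\le\Lambda\|y\|$ and $\langle f,y\rangle\ge m\|y\|^2$, then*

$$\langle f,y'\rangle\ge\Lambda\|y\|\|y'\|\Psi(\psi).$$

*Proof* Write $\langle f,y\rangle=\Lambda\|y\|^2\cos\phi'$ with $0\le\phi'\le\phi$. The component of $f$ orthogonal to $y$ has norm at most $\Lambda\|y\|\sin\phi'$, and that of $y'$ has norm $\|y'\|\sin\psi$. Hence $\langle f,y'\rangle\ge\Lambda\|y\|\|y'\|\cos(\phi'+\psi)$, and $\cos(\phi'+\psi)\ge\Psi(\psi)$. □

**Lemma 2.3** *If a polygonal path of length $\mathcal L$ lies in $\{x:\|x\|\ge R\}$, where $R>0$, then the angle between its endpoints is at most $\mathcal L/R$.*

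*Proof* The derivative of $x\mapsto x/\|x\|$ has norm at most $1/\|x\|$, and the angle is the geodesic distance on the unit sphere. □

**Lemma 2.4** ([18]) *Let $S:H\to H$ be $\lambda$-strictly pseudo-contractive and $\lambda\le\tau<1$. Then $\tau I+(1-\tau)S$ is nonexpansive and has the same fixed points as $S$.*

## 3 Main results

We begin with the convergence theorem.

**Theorem 3.1** *Let $T_1,\dots,T_N:H\to H$ be nonexpansive or, more generally, quasi-nonexpansive with each $I-T_i$ demiclosed at zero, and let $C\ne\emptyset$. Let $F$ be $L$-Lipschitzian and $\eta$-strongly monotone, let $V$ be $\kappa$-Lipschitzian, and let $\mu,\gamma>0$ satisfy $\gamma\kappa<\mu\eta$. Suppose that $\beta_k^i\in[\xi,\zeta]\subset(0,1)$ and that*

(C1) *$\alpha_k>0$, $\alpha_k\to0$ and $\sum_k\alpha_k=\infty$;*

(C2) *$\lim_{k\to\infty}w'_{kj}=0$ for every $j$;*

(C3) *$\Theta<\Theta^*$.*

*Then, for every $x_0\in H$, the sequence generated by (1.6) converges strongly to the solution $x^*$ of (1.1).*

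*Proof* After a translation we may assume $x^*=0$. Put $g^*=\mu F0-\gamma V0$ and $f_j=\mu(Fy_j-F0)$. Then $x_{k+1}=y_k-\alpha_kg_k$, where

$$g_k=g^*+\sum_jw_{kj}f_j-\gamma\sum_jw'_{kj}(Vx_j-V0).$$

We use the notation

$$a_k=\|x_k\|^2,\qquad D_k=a_k-\|y_k\|^2\ge0,\qquad D_{j,k}=\sum_{j<n\le k}D_n,$$

$$t_k=\sum_{j<k}\alpha_j,\qquad M_k=\max\{1,\|x_0\|,\dots,\|x_k\|\}.$$

With $c_1=\|g^*\|+\Lambda+v$ we have $\|g_k\|\le c_1M_k$, and

$$a_{k+1}=a_k-D_k-2\alpha_k\langle g_k,y_k\rangle+\alpha_k^2\|g_k\|^2.\tag{3.1}$$

By (C3), there are $B'>B$ and $\chi'>\chi$ such that $\nu=B'\chi'$ satisfies $\nu\Theta<1$. The continuous function $2\Lambda\Psi(s)+\chi's^2-2v$ equals $2(m-v)>0$ at $s=0$, and is at least $(\chi'-\chi)s^2$ for $s>0$. Hence there is $\sigma>0$ with

$$2\Lambda\Psi(s)+\chi's^2\ge2(v+\sigma),\quad\forall s\ge0.\tag{3.2}$$

Set $\omega=v+2\sigma$ and fix $\varepsilon\in(0,\sigma/2)$.

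*Step 1. For all sufficiently large $K$,*

$$-2\langle g^*,y_k\rangle\le\varepsilon M_k^2+KD_k,\quad\forall k.\tag{3.3}$$

Otherwise there are indices $k=k(K)$, with $K\to\infty$, such that

$$2\|g^*\|M_k\ge-2\langle g^*,y_k\rangle>\varepsilon M_k^2+KD_k.$$

Along these indices $M_k$ is bounded and $D_k\to0$. Pass to a subsequence along which $x_k\rightharpoonup z$. By Lemma 2.1, all the intermediate points of the product $W_kx_k$ converge weakly to $z$, and their residuals tend to zero. Demiclosedness gives $z\in C$. But $-2\langle g^*,z\rangle\ge\varepsilon$, contrary to (1.1).

*Step 2. For all sufficiently large integers $K$,*

$$2\langle f_j,y_k\rangle\ge2(v+\sigma)\|y_k\|^2-\bigl(\nu(k-j)+K\bigr)D_{j,k}-\varepsilon M_k^2\tag{3.4}$$

*whenever $K\le j\le k$ and $t_k-t_j\le1/K$.*

Suppose that (3.4) fails for pairs $(j,k)$ depending on $K$, with $K\to\infty$. A tilde will denote division of a vector by $M_k$, and $\tilde D=D_{j,k}/M_k^2$. Then

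$$\bigl(\nu(k-j)+K\bigr)\tilde D+\varepsilon<2(v+\sigma)\|\tilde y_k\|^2-2\langle\tilde f_j,\tilde y_k\rangle.\tag{3.5}$$

The right-hand side is bounded, so $\tilde D\to0$. Along a subsequence, $(k-j)\tilde D\to S<\infty$ and $\|\tilde y_k\|\to R$. Moreover $R>0$, since otherwise the right-hand side of (3.5) would tend to zero.

Consider the polygonal path through

$$\tilde y_j,\ \tilde x_{j+1},\ \tilde y_{j+1},\ \dots,\ \tilde x_k,\ \tilde y_k.$$

The edges $[\tilde y_n,\tilde x_{n+1}]$ have total length at most $c_1/K$. For large $K$, Lemma 2.1 bounds the length of the edge $[\tilde x_n,\tilde y_n]$ by $\sqrt{B'D_n}/M_k$. By the Cauchy–Schwarz inequality, the length of the path is therefore at most

$$\sqrt{B'(k-j)\tilde D}+c_1/K=\sqrt{B'S}+o(1).$$

The squared norms of any two vertices differ by at most $\tilde D+2c_1/K$, and the length of the longest edge tends to zero. Hence the norm tends to $R$ uniformly along the path. By Lemma 2.3, the angle between $y_j$ and $y_k$ is at most $s+o(1)$, where $s=\sqrt{B'S}/R$. Lemma 2.2 and (3.2) now give

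$$\liminf2\langle\tilde f_j,\tilde y_k\rangle\ge2\Lambda R^2\Psi(s)\ge2(v+\sigma)R^2-\nu S.$$

Passing to the limit in (3.5), we obtain $\nu S+\varepsilon\le\nu S$, a contradiction.

*Step 3. Very old values have negligible weight.* Fix $K$ satisfying Steps 1 and 2, and choose $h\in(0,1/K]$ with $e^{4\omega h}\nu\Theta<1$. Put

$$\vartheta_n=\sum_{k\ge n}\alpha_k\sum_{j<n}w_{kj}.\tag{3.6}$$

For an integer $u\ge1$, separating the pairs with $k-j\le u$ from the others gives

$$\vartheta_n\le\sum_{k=n}^{n+u-1}\alpha_k+\frac{\Theta_n}u.$$

Letting first $n$ and then $u$ tend to infinity, we get $\vartheta_n\to0$.

Call a pair $j\le k$ *short* if $t_k-t_j\le h$, and *long* otherwise. Let

$$e_k=\alpha_k\sum_{j:\,(j,k)\text{ long}}w_{kj}.$$

Consider a nonempty block $\{k:lh\le t_k<(l+1)h\}$ with least element $n$. If $k$ lies in this block and $(j,k)$ is long, then $j<n\le k$. The sum of the $e_k$ over the block is thus at most $\vartheta_n$, and it tends to zero as $l\to\infty$. Summing a geometric series over the blocks, we conclude that

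$$\lim_{r\to\infty}\sum_{k<r}e^{-\omega(t_r-t_k)}e_k=0.\tag{3.7}$$

*Step 4. A weighted estimate.* Choose $k_0$ so that, for all $k\ge k_0$,

$$t_k-h\ge t_K,\qquad\alpha_k\le h,\qquad\omega\alpha_k\le\tfrac12,\qquad c_1^2\alpha_k\le\varepsilon,$$

$$(K+\omega)\alpha_k+e^{4\omega h}(\nu\Theta_k+K\vartheta_k)\le1.\tag{3.8}$$

For such $k$, (3.4) applies to every short pair. For long pairs we use

$$-2\langle f_j,y_k\rangle\le-2(v+\sigma)\|y_k\|^2+c_2M_k^2,\qquad c_2=2(v+\sigma+\Lambda).$$

With $\bar a_k=\sum_jw'_{kj}a_j$, we also have

$$2\gamma\sum_jw'_{kj}\langle Vx_j-V0,y_k\rangle\le v\bigl(\bar a_k+\|y_k\|^2\bigr).$$

Inserting these bounds and (3.3) into (3.1), and using $\|y_k\|^2=a_k-D_k$, we find

$$\begin{aligned}a_{k+1}\le{}&(1-\omega\alpha_k)a_k-\bigl(1-(K+\omega)\alpha_k\bigr)D_k\\&+\alpha_k\sum_{j:\,(j,k)\text{ short}}w_{kj}\bigl(\nu(k-j)+K\bigr)D_{j,k}\\&+v\alpha_k\bar a_k+(3\varepsilon\alpha_k+c_2e_k)M_k^2.\end{aligned}\tag{3.9}$$

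Define $P_{k_0}=1$ and $P_{k+1}=P_k/(1-\omega\alpha_k)$. Then $P_k\to\infty$ and $P_{k+1}-P_k=\omega\alpha_kP_{k+1}$. If $(j,k)$ is short, $j<n\le k$ and $n\ge k_0$, then

$$P_{k+1}/P_{n+1}\le e^{2\omega(t_{k+1}-t_{n+1})}\le e^{4\omega h}.$$

Multiply (3.9) by $P_{k+1}$ and sum over $k_0\le k<r$. For $k_0\le n<r$, the total coefficient of $P_{n+1}D_n$ is at most

$$-1+(K+\omega)\alpha_n+e^{4\omega h}(\nu\Theta_n+K\vartheta_n),$$

which is nonpositive by (3.8). The terms $D_n$ with $n<k_0$ occur only when $t_k\le t_{k_0}+h$, so their contribution is bounded independently of $r$.

Now divide by $P_r$. Since $P_{k+1}/P_r\le e^{\omega h}e^{-\omega(t_r-t_k)}$ and $M_{r-1}\ge1$, (3.7) gives, as $r\to\infty$,

$$a_r\le\frac v\omega\sum_{k=k_0}^{r-1}\frac{P_{k+1}-P_k}{P_r}\,\bar a_k+\Bigl(\frac{3\varepsilon}\omega+o(1)\Bigr)M_{r-1}^2.\tag{3.10}$$

*Step 5. Boundedness and convergence.* We have $\bar a_k\le M_{r-1}^2$ for $k<r$, and $v+3\varepsilon<\omega$. Hence (3.10) implies $a_r<M_{r-1}^2$ for all large $r$, and so $M=\sup_kM_k$ is finite.

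Let $A=\limsup_ka_k$. Condition (C2) gives $\limsup_k\bar a_k\le A$. Taking upper limits in (3.10), we obtain $\omega A\le vA+3\varepsilon M^2$, that is,

$$2\sigma A\le3\varepsilon M^2.$$

Neither $\sigma$ nor $M$ depends on $\varepsilon$. Therefore $A=0$. □

**Remark 3.1** For (1.4), condition (C2) holds and $\Theta=0$. Since (1.5) implies $\gamma\kappa<\mu\eta$, Theorem 3.1 contains [6, Theorem 3.1]. More generally, $\Theta=0$ whenever the delays in $F$ are bounded.

We next consider the scheme with pure delays,

$$y_k=W_kx_k,\qquad x_{k+1}=\alpha_k\gamma Vx_{k-d'_k}+y_k-\mu\alpha_kFy_{k-d_k},\qquad0\le d_k,d'_k\le k.\tag{3.11}$$

**Corollary 3.1** *Let the mappings, $\mu$, $\gamma$ and $\beta_k^i$ be as in Theorem 3.1, and let $\alpha_k=a(k+1)^{-p}$ with $a>0$ and $0<p\le1$. If*

$$k-d'_k\to\infty\qquad\text{and}\qquad\limsup_{k\to\infty}\alpha_kd_k^2<\Theta^*,$$

*then the sequence (3.11) converges strongly to $x^*$.*

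*Proof* Suppose that $\alpha_kd_k^2\le\Theta_0$ for all large $k$. Here $\Theta_n$ is the sum of $\alpha_kd_k$ over those $k$ with $k-d_k<n\le k$. Since $d_k=O(k^{p/2})$, these indices satisfy $k/n\to1$ uniformly as $n\to\infty$. Their number is at most $(1+o(1))\sqrt{\Theta_0/\alpha_n}$, and each contributes at most $\sqrt{\Theta_0\alpha_n}$. Thus $\Theta\le\Theta_0$. By hypothesis we can take $\Theta_0<\Theta^*$, and Theorem 3.1 applies. □

**Corollary 3.2** *Let the mappings, $\mu$, $\gamma$ and $\beta_k^i$ be as in Theorem 3.1, and assume (C1). Suppose that $c(k+1)^{-\varrho}\le\delta_k\le1$ and $k^{2\varrho}\alpha_k\to0$, where $c>0$ and $0\le\varrho<1/2$. Define $y_k=W_kx_k$, $q_0=Fy_0$, and*

$$q_k=(1-\delta_k)q_{k-1}+\delta_kFy_k\quad(k\ge1),\qquad x_{k+1}=\alpha_k\gamma Vx_k+y_k-\mu\alpha_kq_k.$$

*Then $x_k\to x^*$.*

*Proof* Put $\varepsilon_k=c(k+1)^{-\varrho}$. The values $Fy_j$ with $k-j\ge u$ have total weight at most $e^{-u\varepsilon_k}$ in $q_k$. For $k\ge n$ and $u=k-n+1$, it follows that

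$$\sum_{j<n}(k-j)w_{kj}\le(u+\varepsilon_k^{-1})e^{-u\varepsilon_k}.$$

The sum of the right-hand side over $n\le k\le2n$ is at most $2\varepsilon_{2n}^{-2}$. Its sum over $k>2n$ tends to zero, because $u>k/2$ in that range. Hence $\Theta_n=O(n^{2\varrho})\sup_{k\ge n}\alpha_k\to0$, and Theorem 3.1 applies. □

**Remark 3.2** For $V=0$, Corollary 3.2 covers the directions $q_k=Fy_k+b_kq_{k-1}$ with $b_k\ge0$ and $\limsup_kb_k<1$. Indeed, the sequence given by $s_0=1$ and $s_k=1+b_ks_{k-1}$ is bounded, and $q_k/s_k$ satisfies the recursion of the corollary with $\delta_k=1/s_k$ and steps $\alpha_ks_k$. Thus, for the relaxed products (1.3), neither $b_k\to0$ nor the boundedness assumption of [10] is needed.

We now show that the threshold is exact.

**Theorem 3.2** *Let $H$ be infinite-dimensional. Fix $N$, constant parameters $\beta_k^i=\beta^i\in(0,1)$, and numbers $0<\eta\le L$, $\kappa\ge0$ and $\mu,\gamma>0$ with $\gamma\kappa<\mu\eta$. Let $\alpha_k=a(k+1)^{-p}$ with $a>0$ and $0<p<1$, and let $\Theta_0>\Theta^*$. Then there exist linear isometries $T_1,\dots,T_N$, a linear $L$-Lipschitzian and $\eta$-strongly monotone $F$, an affine $\kappa$-Lipschitzian $V$, and delays with*

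$$d'_k=0,\qquad\alpha_kd_k^2\le\Theta_0\quad\text{for all }k,$$

*such that the sequence (3.11) starting from $x_0=0$ is unbounded.*

*Proof* It suffices to work in the complex space $\ell^2$, regarded as a real Hilbert space. On an orthogonal complement one can put $T_i=I$, $F=LI$ and $V=\kappa I$. Write $\iota=\sqrt{-1}$ and let

$$Fx=Le^{-\iota\phi}x,\qquad Vx=\kappa x+\gamma^{-1}(1/r)_{r\ge1}.$$

Let $T_i$ multiply the $r$th coordinate by $\exp\bigl(\iota\theta_r/(B(1-\beta^i))\bigr)$, with the angles $\theta_r$ still to be chosen. These mappings have the required properties, and $0\in C$.

Since

$$\log(1-\beta+\beta e^{\iota t})=\iota\beta t-\tfrac12\beta(1-\beta)t^2+O(t^3),$$

the product $W_k$ multiplies a coordinate with small angle $\theta$ by a number $\lambda=\lambda(\theta)$ satisfying

$$\log\lambda=\iota\theta-\frac{\theta^2}{2B}+O(\theta^3).\tag{3.12}$$

The $r$th coordinate $u_k$ of $x_k$ obeys, with $b=1/r$ and $\lambda=\lambda(\theta_r)$,

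$$u_{k+1}=(\lambda+v\alpha_k)u_k-\alpha_k\Lambda e^{-\iota\phi}\lambda u_{k-d_k}+\alpha_kb.\tag{3.13}$$

We choose the angles and delays in stages. At the start of stage $r$, finitely many delays have been fixed. We shall choose $\theta_r$ and finitely many further delays so that $|u_k|\ge r$ at some time $k$. Later choices do not affect this value, so the theorem will follow.

Let $s$ attain the maximum defining $\chi$, so that $v-\Lambda\cos(\phi+s)=\chi s^2/2$. Since $\Theta_0>\Theta^*$, we can fix $\delta>0$ with

$$\chi(1+2\delta)^{-p}>\frac1{B\Theta_0}.\tag{3.14}$$

For a large integer $J$, put

$$d=\bigl\lfloor\sqrt{\Theta_0/\alpha_J}\bigr\rfloor,\qquad\theta_r=\theta=s/d,\qquad J'=\lfloor(1+2\delta)J\rfloor.$$

Provisionally, set the undetermined delays equal to $0$ for $k<J$ and to $d$ for $J\le k<J'$. They satisfy $\alpha_kd_k^2\le\Theta_0$. All asymptotic statements below refer to $J\to\infty$ with $r$ fixed, and are uniform in the time indices. We have $\alpha_Jd\to0$ and $\theta^2=(1+o(1))s^2\alpha_J/\Theta_0$. Also, by (3.12), $\lambda\to1$ and $\lambda^{-d}\to e^{-\iota s}$.

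First, we show that for large $J$ there is an index $j\in[J,(1+\delta)J]$ with

$$|u_{j+1}-u_j|\ge J^{-3}.\tag{3.15}$$

If not, then $u_k=u_J+O(J^{-2})$ for $J\le k\le(1+\delta)J+1$. Put $\Gamma=v-\Lambda e^{-\iota\phi}\lambda$, which is bounded. By (3.13),

$$(1-\lambda)u_J=\alpha_k(b+\Gamma u_J)+O(J^{-2}),\qquad J+d\le k\le(1+\delta)J.$$

The values of $\alpha_k$ at the two ends of this range differ by an amount of exact order $J^{-p}$. Subtracting the corresponding identities gives $b+\Gamma u_J=O(J^{p-2})$, and hence $(1-\lambda)u_J=O(J^{-2})$. As $|1-\lambda|$ has exact order $J^{-p/2}$, we get $u_J=o(1)$. Then $b=o(1)$, which is false.

Next, we compare the two solutions of (3.13) obtained by replacing the single delay $d_{j+1}$ with $0$ and with $1$. Let $z_k$ be their difference and $k_1=j+2$. Then $z_k=0$ for $k<k_1$, and for large $J$,

$$|z_{k_1}|=\alpha_{j+1}\Lambda|\lambda||u_{j+1}-u_j|\ge J^{-5}.$$

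For $k_1\le k<J'$, the sequence $\hat z_k=\lambda^{-k}z_k$ satisfies

$$\hat z_{k+1}=\hat z_k+\alpha_k\bigl(v\lambda^{-1}\hat z_k-\Lambda e^{-\iota\phi}\lambda^{-d}\hat z_{k-d}\bigr).\tag{3.16}$$

With $c=3(v+\Lambda)$, we claim that

$$|\hat z_{k+1}-\hat z_k|\le c\alpha_J|\hat z_k|,\qquad k_1\le k<J'.\tag{3.17}$$

Suppose this holds at all earlier indices from $k_1$ on. Then

$$|\hat z_{k-d}|\le(1-c\alpha_J)^{-d}|\hat z_k|\le2|\hat z_k|,$$

and this is also true when $k-d<k_1$. Since $|\lambda^{-1}|,|\lambda^{-d}|\le3/2$ for large $J$, (3.16) gives (3.17) at the index $k$. The claim follows by induction.

By (3.17), $\hat z_k\ne0$ for $k_1\le k\le J'$, and $\hat z_{k-d}/\hat z_k=1+o(1)$ once $k\ge k_1+d$. For $k_1+d\le k<J'$, (3.12) and (3.16) therefore yield

$$\begin{aligned}\log\frac{|z_{k+1}|}{|z_k|}&=-\frac{\theta^2}{2B}+\alpha_k\bigl(v-\Lambda\cos(\phi+s)\bigr)+o(\alpha_J)\\&\ge\frac{s^2\alpha_J}2\Bigl(\chi(1+2\delta)^{-p}-\frac1{B\Theta_0}+o(1)\Bigr).\end{aligned}$$

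There are at least $\delta J/2$ such indices. The preceding $d$ steps change $\log|z_k|$ by $O(d\alpha_J)=o(1)$. In view of (3.14), there is $c'>0$, independent of $J$, such that

$$|z_{J'}|\ge J^{-5}\exp(c'J^{1-p})$$

for all large $J$. Choose $J$ so that the right-hand side is at least $2r$. Then one of the two solutions satisfies $|u_{J'}|\ge r$. Retaining its delays for $k<J'$ completes stage $r$. □

**Remark 3.3** The proof of Corollary 3.1 shows that the delays in Theorem 3.2 have load at most $\Theta_0$. Hence $\Theta^*$ cannot be replaced by a larger number in (C3) either.

For example, take $N=1$, $\beta_k^1=1/2$, $F=I$, $\mu=1$ and $V$ constant. Then

$$\Theta^*=\min_{\pi/2<s\le\pi}\frac{s^2}{-2\cos s}\approx3.90.$$

We do not decide the boundary case $\Theta=\Theta^*$. We also make no claim of optimality for $p=1$ or for the geometric weights of Corollary 3.2.

## 4 Extensions of the result

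The mappings in Theorem 3.2 rotate arbitrarily slowly. A linear error bound excludes this behavior and permits much longer delays.

**Theorem 4.1** *In Theorem 3.1, suppose that the $T_i$ are nonexpansive and that, for some $c_0>0$,*

$$\operatorname{dist}(x,C)\le c_0\max_i\|x-T_ix\|,\quad\forall x\in H.$$

*Then (C3) may be replaced by $\vartheta_n\to0$, where $\vartheta_n$ is given by (3.6). In particular, if $\alpha_k=a(k+1)^{-p}$ with $a>0$ and $0<p\le1$, then (3.11) converges strongly to $x^*$ whenever $\alpha_kd_k\to0$ and $k-d'_k\to\infty$.*

*Proof* We keep the notation of the proof of Theorem 3.1, now with $\nu=0$ and $\sigma=m-v$. Lemma 2.1, the nonexpansiveness of the $T_i$ and the error bound give $\operatorname{dist}(x_n,C)\le c_3\sqrt{D_n}$ for a constant $c_3$.

Let $j<k$ and $z=P_Cx_{j+1}$. No $W_n$ increases the distance to $z$, so

$$\|y_k-y_j\|\le2\|x_{j+1}-z\|+c_1(t_k-t_j)M_k\le2c_3\sqrt{D_{j,k}}+c_1(t_k-t_j)M_k.$$

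The resulting bound on $\|y_k-y_j\|$ is trivial for $j=k$. Moreover,

$$2\langle f_j,y_k\rangle\ge2m\|y_k\|^2-2\Lambda M_k\|y_k-y_j\|.$$

Young's inequality now gives (3.4) with $\nu=0$ for all large $K$. The rest of the proof applies with the terms $\nu\Theta$ and $\nu\Theta_n$ deleted, because Step 3 uses (C3) only to obtain $\vartheta_n\to0$.

For the last assertion, there are $o(n^p)$ indices $k$ with $k-d_k<n\le k$, and each contributes at most $\alpha_n$ to $\vartheta_n$. □

Without an error bound, the threshold can be avoided by changing the scheme.

**Theorem 4.2** *Let $T_i$ and $\beta_k^i$ be as in Theorem 3.1, and assume (C1). Let $G$ be $L_G$-Lipschitzian and $\eta_G$-strongly monotone, and let $c>L_G^2/(2\eta_G)$. For any indices $0\le j_k\le k$ with $j_k\to\infty$, the sequence*

$$y_k=W_kx_k,\qquad x_{k+1}=y_k-\alpha_k\bigl(Gx_{j_k}+c(y_k-x_{j_k})\bigr)$$

*converges strongly to the unique $x^*\in C$ satisfying $\langle Gx^*,x-x^*\rangle\ge0$ for all $x\in C$.*

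*Proof* The mapping $V=cI-G$ is Lipschitzian with constant $(c^2-2c\eta_G+L_G^2)^{1/2}<c$. Apply Theorem 3.1 with $F=cI$, $\mu=\gamma=1$, $w_{kk}=1$ and $w'_{k,j_k}=1$. □

Finally, $S:H\to H$ is called $\lambda$-strictly pseudo-contractive, where $0\le\lambda<1$, if

$$\|Sx-Sy\|^2\le\|x-y\|^2+\lambda\|(I-S)x-(I-S)y\|^2,\quad\forall x,y\in H.$$

As in [6, Section 4], Lemma 2.4 carries the convergence theorem over to this class.

**Theorem 4.3** *Let $S_i$ be $\lambda_i$-strictly pseudo-contractive for $1\le i\le N$, with $C=\bigcap_i\operatorname{Fix}(S_i)\ne\emptyset$. Put $T_i=\tau_iI+(1-\tau_i)S_i$, where $\lambda_i\le\tau_i<1$. If $F$, $V$ and the parameters satisfy the assumptions of Theorem 3.1, then the sequence (1.6) converges strongly to the solution of (1.1) over $C$.*
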